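\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\fine}{\hfill$\Box$}

\title{A short proof of the Motta--Rampazzo theorem\\ on asymptotic controllability with a cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a control system with continuous dynamics, a continuous non-negative running cost, and a closed target with compact boundary. Motta and Rampazzo proved that a Minimum Restraint Function $U$ with multiplier $\bar p_0\ge0$ makes the system globally asymptotically controllable and, if $\bar p_0>0$, bounds the value function by $U/\bar p_0$. We give a short, self-contained proof under the same hypotheses. One paraboloid touching $U$ from above provides a constant control which lowers $U$ by a fixed amount, net of the cost, from every nearby point. The cost bound and the uniform convergence then follow from one telescoping sum.
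\end{abstract}

\section{Introduction}

Given a closed target $\CC\subset\R^n$, write $\CC^c$ for its complement and $\dd(x)$ for the distance from $x$ to $\CC$. We deal with trajectory-control pairs $(z,\alpha):[0,T_z[\,\to\CC^c\times A$, $0<T_z\le+\infty$, such that
\begin{equation}\label{ode}
\dot z(t)=f(z(t),\alpha(t)),\qquad z(0)=x,\qquad \lim_{t\to T_z^-}\dd(z(t))=0 .
\end{equation}
These pairs are called {\it admissible from $x$}. A Lagrangian $l\ge0$ determines the value function and the Hamiltonian
$$
\V(x)\doteq\inf\int_0^{T_z}l(z(t),\alpha(t))\,dt,\qquad
H(x,p_0,p)\doteq\inf_{a\in A}\big\{\langle p,f(x,a)\rangle+p_0\,l(x,a)\big\},
$$
where the first infimum is over the pairs admissible from $x$. The main theorem of Motta and Rampazzo \cite{MR} says the following.

\medskip
{\it Let $f$ and $l$ be continuous, and let $A$ and $\partial\CC$ be compact. If a proper, positive definite, locally semiconcave function $U$ satisfies $H(x,\bar p_0,D^*U(x))<0$ on $\CC^c$ for some $\bar p_0\ge0$, then the system is globally asymptotically controllable to $\CC$. If $\bar p_0>0$, then also $\V\le U/\bar p_0$.}
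\medskip

The proof in \cite{MR} is a sampling construction in the spirit of \cite{CLSS}. The strict inequality is first improved to $H\le-m(U)$ on sublevel sets, by the upper semicontinuity of $D^*U$. The dynamics is then rescaled and cut off, the sampling error is estimated through moduli of continuity, and the trajectory is driven across a sequence of level sets. This gives the cost bound up to a factor $1+\varepsilon$. Lai, Motta and Rampazzo \cite{LMR} extended the theorem to unbounded controls. Their proof retains the rate function, the cut-off and the error estimate, and it also underlies the feedback result of \cite{LM1}. Lai and Motta \cite{LM2} took a different route, through a viscosity super-optimality principle. That route allows a merely continuous $U$, but it assumes $f$ and $l$ locally Lipschitz in the state, so it does not cover the statement above.

The proof given here needs no rate function, rescaling, cut-off, sampling error estimate or comparison principle. It rests on Peano's existence theorem and on the chain rule for a quadratic polynomial.

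Its ingredients have precedents. Concatenating arcs along which a Lyapunov function drops in finite time, with a bounded overshoot, is a classical way to prove asymptotic controllability; see Sontag \cite[Section 5.7]{S}. Covering and counting arguments close to ours appear, for problems without a cost, in Tsinias \cite{T} and Tsinias and Theodosis \cite{TD}. Ancona and Bressan \cite{AB} and Bressan and Priuli \cite{BP} replace a value function locally by quadratic polynomials in order to build nearly optimal patchy feedbacks. The passage from uniform stability and attractivity to a $\KL$ estimate is standard (see e.g.\ \cite{LSW}), and we prove it only for completeness. What we add is the observation that a single touching paraboloid produces the required arcs, uniformly near each point and with the cost included, even for merely continuous dynamics (Proposition \ref{local}).

The rest of this section contains the exact statement and the definitions. Section \ref{heur} explains the idea on an example. The theorem is proved in Section \ref{proof} from two propositions, which are established in Section \ref{tech}. Section \ref{last} records which hypotheses were actually used.

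\subsection{Precise statement of the main result}

We work under the assumptions of \cite{MR}:
\begin{itemize}
\item[\it (i)] $A\subset\R^m$ is compact, controls are Borel measurable, and trajectories are Carath\'eodory solutions;
\item[\it (ii)] $\CC$ is closed, $\emptyset\ne\CC\ne\R^n$, and $\partial\CC$ is compact;
\item[\it (iii)] $f:\CC^c\times A\to\R^n$ and $l:\CC^c\times A\to[0,+\infty[$ are continuous.
\end{itemize}
Thus solutions need not be unique, and $f$ and $l$ may blow up at $\partial\CC$. The terms used below are defined in Subsection \ref{defs}.

\begin{Definition}[\cite{MR}]
A {\em Minimum Restraint Function} (MRF) with multiplier $\bar p_0\ge0$ is a continuous function $U:\overline{\CC^c}\to\R$ which is positive definite, proper, locally semiconcave on $\CC^c$, and such that
\begin{equation}\label{mrf}
H(x,\bar p_0,p)<0\qquad\forall x\in\CC^c,\quad\forall p\in D^*U(x).
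\end{equation}
\end{Definition}

\begin{Theorem}[{\cite[Theorem 1.1]{MR}}]\label{main}
Under the above assumptions, let $U$ be a MRF with multiplier $\bar p_0\ge0$. Then:
\begin{itemize}
\item[\bf (i)] system (\ref{ode}) is globally asymptotically controllable to $\CC$;
\item[\bf (ii)] if $\bar p_0>0$, one has $\V(x)\le U(x)/\bar p_0$ for every $x\in\CC^c$.
\end{itemize}
\end{Theorem}

\begin{Remark}{\rm
As in \cite{MR}, both conclusions are obtained from the same pair $(z,\alpha)$, whose control is piecewise constant on each compact subinterval of $[0,T_z[$. Here the cost of that pair is itself at most $U(x)/\bar p_0$, with no factor $1+\varepsilon$. On the other hand, the sampling construction has by-products which are not part of the theorem and which we do not recover: it works with arbitrarily fine partitions, and it gives $U(z(t))\le U(x)$, whereas we get $U(z(t))\le2U(x)$.}
\end{Remark}

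\subsection{Basic definitions}\label{defs}

The words {\it increasing} and {\it decreasing} are meant in the weak sense.

\begin{Definition}
A continuous $U:\overline{\CC^c}\to\R$ is {\em positive definite} if $U>0$ on $\CC^c$ and $U=0$ on $\partial\CC$. It is {\em proper} if compact subsets of $[0,+\infty[$ have compact preimages.
\end{Definition}

On $\overline{\CC^c}$ the function $\dd$ equals the distance from the compact set $\partial\CC$, so it is positive definite and proper too. For $r\ge0$ set
\begin{equation}\label{compare}
u(r)\doteq\max\{U(y):\dd(y)\le r\},\qquad \delta(r)\doteq\max\{\dd(y):U(y)\le r\},
\end{equation}
with $y$ ranging over $\overline{\CC^c}$. These functions are finite and increasing. They tend to $0$ as $r\to0^+$, because the compact sets in (\ref{compare}) decrease to $\partial\CC$, where $U=\dd=0$.

\begin{Definition}
A continuous function $U$ is {\em locally semiconcave} on $\CC^c$ if each $\xi\in\CC^c$ is the center of an open ball in $\CC^c$ on which, for some $K>0$,
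$$
U(y_1)+U(y_2)-2U\Big(\frac{y_1+y_2}2\Big)\le K|y_1-y_2|^2 .
$$
The set $D^*U(\xi)$ of {\em limiting gradients} consists of all limits of sequences $\nabla U(w_k)$, where the $w_k\ne\xi$ are differentiability points of $U$ converging to $\xi$.
\end{Definition}

We recall an elementary consequence (see also \cite{CS}). On such a ball $U-2K|\cdot|^2$ is continuous and midpoint concave, hence concave. So $U$ is locally Lipschitz and differentiable almost everywhere, and $D^*U(\xi)\ne\emptyset$. Concavity also gives $U(y)\le U(w)+\langle\nabla U(w),y-w\rangle+2K|y-w|^2$ for $y,w$ in the ball, whenever $\nabla U(w)$ exists. Taking $w=w_k\to\xi$ we find, for each $p\in D^*U(\xi)$,
\begin{equation}\label{parab}
U(y)\le\varphi(y)\doteq U(\xi)+\langle p,y-\xi\rangle+2K|y-\xi|^2\qquad\text{for all $y$ near $\xi$.}
\end{equation}

\begin{Definition}
The class $\KL$ consists of the continuous functions $\beta:[0,+\infty[^2\to[0,+\infty[$ such that each $\beta(\cdot,t)$ vanishes at $0$ and is strictly increasing and unbounded, while each $\beta(r,\cdot)$ decreases to $0$. System (\ref{ode}) is {\em globally asymptotically controllable to $\CC$} if, for some $\beta\in\KL$, every $x\in\CC^c$ has an admissible pair $(z,\alpha)$ with\footnote{When $T_z<+\infty$, the trajectory is prolonged in \cite{MR} by a fixed point of $\partial\CC$, and (\ref{gac}) is required for all $t\ge0$. This is the same condition, since then $\dd(z(t))=0$ for $t\ge T_z$.}
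\begin{equation}\label{gac}
\dd(z(t))\le\beta(\dd(x),t)\qquad\forall t\in[0,T_z[.
\end{equation}
\end{Definition}

\section{Heuristics of the proof and an example}\label{heur}

By (\ref{mrf}), from any point $\xi$ some constant control $a$ lowers $U+\bar p_0\int l$ for a short time. If such moves are simply repeated, the decrements may shrink so fast that the trajectory stalls away from the target. To prevent this we need one decrement that is available from all points $y$ near $\xi$.

The obstacle is that $\nabla U$ is discontinuous, so the control $a$ may be an ascent direction for $U$ at $y$. We use it anyway, and monitor the paraboloid $\varphi$ of (\ref{parab}) instead of $U$. Since $\nabla\varphi$ is continuous, $\varphi+\bar p_0\int l$ drops by a fixed amount in a fixed time. Passing from $U$ to $\varphi$ at the start loses $\varphi(y)-U(y)$, which tends to $0$ as $y\to\xi$. Passing back at the end loses nothing, because $U\le\varphi$.

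\begin{Example}{\rm
Let $\CC^c=\,]-1,1[$, $A=\{-1,1\}$, $f(x,a)=a$ and $l\equiv1$. Then $U(x)=1-|x|$ is a MRF with $\bar p_0=1/2$. At $\xi=0$ take $a=1$ and $\varphi(y)=1-y$. Starting from $y<0$, this control initially raises $U$. Nevertheless, if $|y|\le1/16$, at time $1/2$ one has
$$
U\big(y+\tfrac12\big)+\bar p_0\int_0^{1/2}l\,dt=\varphi(y)-\tfrac14\le U(y)-\tfrac18 .
$$}
\end{Example}

\section{Proof of the main result}\label{proof}

\subsection{Preliminary results}

In Sections \ref{proof} and \ref{tech}, $U$ is a fixed MRF with multiplier $\bar p_0\ge0$.

\begin{Definition}
A {\em step from $y\in\CC^c$ with gain $\eta>0$} consists of a value $a\in A$, a time $\tau\in\,]0,1]$, and a solution $\zeta:[0,\tau]\to\CC^c$ of $\dot\zeta=f(\zeta,a)$, $\zeta(0)=y$, such that
\begin{gather}
U(\zeta(\tau))+\bar p_0\int_0^\tau l(\zeta(s),a)\,ds\le U(y)-\eta,\label{S1}\\
U(\zeta(t))\le2U(y)\qquad\forall t\in[0,\tau].\label{S2}
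\end{gather}
\end{Definition}

A step with gain $\eta$ is also a step with any smaller gain.

\begin{Proposition}\label{local}
For every $\xi\in\CC^c$ there are a neighborhood $O\subset\CC^c$ of $\xi$ and a number $\eta>0$ such that a step with gain $\eta$ exists from each $y\in O$.
\end{Proposition}

\begin{Proposition}\label{KL}
Let a path $z_x:[0,T_x[\,\to\CC^c$ be given for each $x\in\CC^c$. Suppose that:
\begin{itemize}
\item[\bf (a)] $U(z_x(t))\le2U(x)$ for all $x\in\CC^c$ and $t\in[0,T_x[$;
\item[\bf (b)] for all $\varepsilon,R>0$ there is $N$ such that $U(z_x(t))\le2\varepsilon$ whenever $U(x)\le R$ and $N\le t<T_x$.
\end{itemize}
Then there is $\beta\in\KL$ such that $\dd(z_x(t))\le\beta(\dd(x),t)$ for all $x\in\CC^c$ and $t\in[0,T_x[$.
\end{Proposition}

\subsection{Proof of Theorem \ref{main}}

For $y\in\CC^c$, let $g(y)$ be the largest of the numbers $1,\frac12,\frac13,\dots$ that is the gain of a step from $y$. By Proposition \ref{local}, $g$ is well defined and has a positive lower bound near each point, hence on each compact subset of $\CC^c$.

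Fix $x\in\CC^c$ and set $x_0\doteq x$, $t_0\doteq0$. Given $x_k$ and $t_k$, perform a step from $x_k$ with gain $g(x_k)$, starting at time $t_k$. Call $x_{k+1}$ its final point and $t_{k+1}$ its final time. These steps form a trajectory-control pair $(z_x,\alpha_x):[0,T_x[\,\to\CC^c\times A$, where $T_x\doteq\lim_kt_k$. Note that $t_k<T_x$ and $t_k\le k$. Summing (\ref{S1}) over the first $k$ steps we get
\begin{equation}\label{sum}
U(x_k)+\bar p_0\int_0^{t_k}l(z_x(t),\alpha_x(t))\,dt+\sum_{j=0}^{k-1}g(x_j)\le U(x),
\end{equation}
where all terms are non-negative. By (\ref{S1}) the sequence $U(x_k)$ decreases, so (\ref{S2}) gives
\begin{equation}\label{tail}
U(z_x(t))\le2U(x_k)\qquad\forall t\in[t_k,T_x[.
\end{equation}

Let $\varepsilon,R>0$. The set $Q\doteq\{y:\varepsilon\le U(y)\le R\}$ is a compact subset of $\CC^c$. Hence there is an integer $N\ge1$, depending only on $\varepsilon$ and $R$, such that $g>R/N$ on $Q$. If $U(x)\le R$, then $U(x_N)<\varepsilon$. Indeed, otherwise $x_0,\dots,x_{N-1}$ would lie in $Q$, and the sum in (\ref{sum}) with $k=N$ would exceed $R$. By (\ref{tail}),
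\begin{equation}\label{attr}
U(x)\le R\quad\Longrightarrow\quad U(z_x(t))\le2\varepsilon\qquad\forall t\in[t_N,T_x[.
\end{equation}

Since $t_N<T_x$ and $\varepsilon$ is arbitrary, (\ref{attr}) shows that $\dd(z_x(t))\le\delta(U(z_x(t)))\to0$ as $t\to T_x^-$. So $(z_x,\alpha_x)$ is admissible from $x$. Since $t_N\le N$, (\ref{attr}) also gives hypothesis {\bf (b)} of Proposition \ref{KL}, while {\bf (a)} is (\ref{tail}) with $k=0$. This proves {\bf (i)}. If $\bar p_0>0$, letting $k\to\infty$ in (\ref{sum}) we obtain
$$
\V(x)\le\int_0^{T_x}l(z_x(t),\alpha_x(t))\,dt\le\frac{U(x)}{\bar p_0},
$$
which is {\bf (ii)}.\fine

\section{Proofs of the technical results}\label{tech}

\subsection{Proof of Proposition \ref{local}}

Pick $p\in D^*U(\xi)$ and let $\varphi$ be as in (\ref{parab}), so that $\varphi(\xi)=U(\xi)$ and $\nabla\varphi(\xi)=p$. By (\ref{mrf}) there is $a\in A$ with $\langle\nabla\varphi(\xi),f(\xi,a)\rangle+\bar p_0\,l(\xi,a)<0$. By continuity there are $r,c,M>0$ such that the closed ball $B$ with center $\xi$ and radius $2r$ lies in $\CC^c$ and, on $B$,
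\begin{equation}\label{ball}
U\le\varphi,\qquad|f(\cdot,a)|\le M,\qquad\langle\nabla\varphi,f(\cdot,a)\rangle+\bar p_0\,l(\cdot,a)\le-2c .
\end{equation}
Set
$$
\tau\doteq\min\{1,r/M\},\qquad\eta\doteq c\tau,\qquad O\doteq\{y:\ |y-\xi|<r,\ \ \varphi(y)<U(y)+\eta\}.
$$
The set $O$ is open and contains $\xi$. For $y\in O$, Peano's theorem\footnote{If a vector field $F$ is continuous and $|F|\le M$ on the closed ball with center $y$ and radius $r$, then $\dot\zeta=F(\zeta)$, $\zeta(0)=y$ has a $C^1$ solution on $[0,r/M]$ with values in that ball.} provides a $C^1$ solution $\zeta:[0,\tau]\to B$ of $\dot\zeta=f(\zeta,a)$, $\zeta(0)=y$. By (\ref{ball}) and the chain rule for $\varphi\circ\zeta$, for all $t\in[0,\tau]$,
\begin{equation}\label{key}
\begin{split}
U(\zeta(t))+\bar p_0\int_0^tl(\zeta(s),a)\,ds
&\le\varphi(\zeta(t))+\bar p_0\int_0^tl(\zeta(s),a)\,ds\\
&\le\varphi(y)-2ct\ \le\ U(y)+\eta-2ct .
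\end{split}
\end{equation}
For $t=\tau$ this is (\ref{S1}). The left-hand side of (\ref{S1}) is non-negative, so $\eta\le U(y)$, and then (\ref{key}) gives (\ref{S2}).\fine

\subsection{Proof of Proposition \ref{KL}}

For $r\ge0$ and $t\in\R$ set, with $\sup\emptyset\doteq0$,
$$
b(r,t)\doteq\sup\big\{\dd(z_x(s)):\ x\in\CC^c,\ \ \dd(x)\le r,\ \ s\in[0,T_x[,\ \ s\ge t\big\}.
$$
This function is increasing in $r$ and decreasing in $t$, and $\dd(z_x(t))\le b(\dd(x),t)$. Let $u$ and $\delta$ be as in (\ref{compare}). By {\bf (a)}, $b(r,t)\le\delta(2u(r))$. So $b$ is locally bounded and tends to $0$ as $r\to0$, uniformly in $t$. By {\bf (b)} with $R>u(r)$, for each $\varepsilon>0$ one has $b(r,t)\le\delta(2\varepsilon)$ for large $t$. So $b(r,t)\to0$ as $t\to+\infty$.

To gain continuity, take the average
$$
\bar b(r,t)\doteq\int_1^2\!\!\int_0^1b(\lambda r,t-\theta)\,d\theta\,d\lambda,
$$
in which both integrations involve bounded monotone functions. It has the same monotonicity properties as $b$, and
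$$
b(r,t)\le\bar b(r,t)\le b(2r,t-1).
$$
Hence $\bar b$ vanishes and is continuous at the points $(0,t)$, and it tends to $0$ as $t\to+\infty$. For $r>0$ it equals $\frac1r\int_r^{2r}\!\int_{t-1}^tb(\rho,s)\,ds\,d\rho$, which is continuous in $(r,t)$ because $b$ is locally bounded. Therefore $\beta(r,t)\doteq\bar b(r,t)+re^{-t}$ belongs to $\KL$, and $\beta\ge b$.\fine

\section{A remark on the hypotheses}\label{last}

Semiconcavity and (\ref{mrf}) served only to supply the function $\varphi$ and the value $a$ at the beginning of the proof of Proposition \ref{local}. That proof works for any $C^1$ function $\varphi$ touching $U$ from above. Neither the compactness of $A$ nor the continuity in $a$ was used. We have therefore also proved the following.

\begin{Proposition}
Let $\CC$ be as above and let $A\subset\R^m$ be any nonempty set. Assume that $f(\cdot,a)$ and $l(\cdot,a)\ge0$ are continuous on $\CC^c$ for each $a\in A$. Let $U:\overline{\CC^c}\to\R$ be continuous, positive definite and proper, and let $\bar p_0\ge0$. Suppose that near each $\xi\in\CC^c$ there is a $C^1$ function $\varphi\ge U$ with
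$$
\varphi(\xi)=U(\xi),\qquad H(\xi,\bar p_0,\nabla\varphi(\xi))<0 .
$$
Then {\bf (i)} and {\bf (ii)} of Theorem \ref{main} hold, with controls that are piecewise constant on each compact subinterval of $[0,T_z[$.
\end{Proposition}

In particular, when the data are continuous and the state space is all of $\R^n$, Theorem 1.1 of \cite{LMR} on unbounded controls holds without the uniform continuity condition called Hypothesis A there.

\end{document}
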